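\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumerate}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Lyapunov approach for the convergence and stability of mechanisms with locally damped geometrically exact beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies spatial mechanisms made of rigid bodies and geometrically exact Timoshenko beams with Lipschitz space-varying parameters. Closed loops, gravity and arbitrarily large finite-energy motions are allowed. We assume that the potential energy is analytic and coercive, that each beam is viscously damped in all six directions on some subinterval, however short, and that every motion of the rigid part moves a beam end or a damper. On each energy sublevel set we construct a strict Lyapunov function. We deduce that every motion converges to a single equilibrium, and that an equilibrium is stable, asymptotically stable or exponentially stable exactly when it is a local, a strict local or a nondegenerate local minimum of the potential energy. If one beam carries no damper, no equilibrium is exponentially stable. As an example, we give an explicit stiffness condition under which joint PD control regulates a heavy multi-link arm from every initial state.
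\end{abstract}

\section{Introduction}

Lightweight robot arms, deployable structures and compliant grippers are assemblies of rigid bodies and slender beams. Their stability is commonly judged by a static test: an equilibrium is accepted if it minimizes the potential energy. This note asks whether that test is valid for the full nonlinear Partial Differential Equations (PDEs), and whether every motion settles, when only a small part of each beam is damped. For one linear Timoshenko beam the picture is well understood. Exponential stability under viscous damping was proved in \cite{Raposo} for constant parameters, and in \cite{Shi} for varying parameters and locally distributed damping. In \cite{Mattioni2022} the authors obtained an explicit decay rate by adding two integral crossing terms to the energy, and they proposed to use such terms when the beam is part of a mechanism. The difficulty is that mechanisms are nonlinear \cite{Mattioni2020} and may have many equilibria, even a continuum of them. Regulation by proportional-derivative (PD) control was established in \cite{Takegaki} for rigid arms. It was extended in \cite{DeLuca} to flexible arms under gravity, and in \cite{LiuSun} to a beam held by two arms, in both cases with finitely many modes. A PDE model of two cooperating Timoshenko arms was treated in \cite{Endo} by a frequency domain method. Large motions of a Timoshenko beam are described by the geometrically exact model \cite{Simo}, which has a port-Hamiltonian (PH) form \cite{Macchelli}. For this model, local exponential stabilization by boundary feedback was proved in \cite{RL} for an unloaded beam and in \cite{Rodriguez} for star-shaped networks. The effect of gravity is raised as a question in \cite[Remark 1.6]{RL}. Recently, global well-posedness in the energy space was obtained for one beam in \cite{CP}.

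Here we determine the long-time behaviour of mechanisms with any number of geometrically exact beams, with loops and gravity. The hypotheses are that the potential energy is analytic and coercive, that each beam has an interval on which its damping matrix is uniformly positive definite, and that the rigid part cannot move without moving a beam end or a damper. We prove that every finite-energy motion converges to one equilibrium and that the static test is exact, in its stable, asymptotic and exponential versions. We also prove that exponential stability is lost as soon as one beam has no damper.

The main tool is a strict Lyapunov function. Since the limit of a motion is not known in advance, its crossing terms cannot be centred at a given equilibrium. We centre them instead at a \emph{quasi-static stress}, obtained by continuing the mean stress on the damped interval through the equations of statics. The resulting estimate for a beam does not depend on what the beam is attached to. One crossing term is a nonlinear version of those in \cite{Mattioni2022}. Another is the material momentum of rod theory \cite{Maddocks}, with exponential weights as in \cite{Coron}. In contrast with large-data results for locally damped waves \cite{Zuazua,Joly}, no unique continuation theorem is needed. The passage from a strict Lyapunov function to convergence follows the method of \cite{Simon,HJ}, and the classification of stable equilibria follows the argument of \cite{Absil} for finite-dimensional gradient flows.

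Section \ref{sec:prelim} collects the notation and the standard results that we use. Section \ref{sec:main} presents the model, constructs the Lyapunov function and proves the main result, Theorem \ref{thm:main}, which is then applied to a flexible manipulator. Section \ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and useful lemmas}

An element $g$ of the group $SE(3)$, with rotation $R$ and translation $y$, and a vector $a=(a_1,a_2)\in\mathbb{R}^3\times\mathbb{R}^3$ are represented by the matrices
\[
g=\begin{bmatrix}R&y\\0&1\end{bmatrix},\qquad
\hat a=\begin{bmatrix}a_1\times&a_2\\0&0\end{bmatrix}.
\]
The $6\times6$ matrices $\ad_a$ and $\Ad_g$ are defined by $\widehat{\ad_ab}=\hat a\hat b-\hat b\hat a$ and $\widehat{\Ad_ga}=g\hat ag^{-1}$. In particular $\ad_ab=-\ad_ba$. If $g'=g\hat a$ and $\Phi=\Ad_g$, then $\Phi'=\Phi\ad_a$.

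We write $\|\cdot\|$ for the norm of $L_2(0,L)$ and $\|\cdot\|_\omega$ for that of $L_2(\omega)$. The inequalities of Young and Cauchy--Schwarz are used without mention. The first lemma below follows by mollification in time, and the second one is the div-curl lemma of Murat and Tartar \cite{Murat}.

\begin{lemma}\label{lem:product}
Let $a\in C([0,T];L_2)$ with $\partial_ta\in L_2(0,T;H^{-1})$, and let $Y\in C([0,T];H^1_0)$ with $\partial_tY\in L_2(0,T;L_2)$. Then $\int_0^La^TYd\xi$ is absolutely continuous, with derivative $\langle\partial_ta,Y\rangle+\int_0^La^T\partial_tYd\xi$.
\end{lemma}

\begin{lemma}\label{lem:divcurl}
Let $a_j,b_j,\tilde a_j,\tilde b_j$ converge weakly in $L_2((0,L)\times(0,T))$ to $a,b,\tilde a,\tilde b$. If $\partial_ta_j-\partial_\xi b_j$ and $\partial_t\tilde a_j-\partial_\xi\tilde b_j$ are bounded in $L_2$, then $b_j\tilde a_j-a_j\tilde b_j\to b\tilde a-a\tilde b$ in the sense of distributions.
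\end{lemma}

\subsection{Lyapunov stability theory}

Consider a dynamical system with trajectories $X(t)$ and an equilibrium $X_*$, and let $d(X,X_*)$ be the distance to $X_*$.

\begin{definition}
The equilibrium is \emph{stable} if $\sup_{t\ge0}d(X(t),X_*)\to0$ as $X(0)\to X_*$. It is \emph{asymptotically stable} if, in addition, it attracts all nearby states. It is \emph{exponentially stable} if there are $C,\kappa>0$ such that $d(X(t),X_*)\le Ce^{-\kappa t}d(X(0),X_*)$ for all $t\geq 0$ and all $X(0)$ near $X_*$.
\end{definition}

Equilibria that are not isolated will be handled with the {\L}ojasiewicz--Simon inequality, in the following form \cite[Theorem 1]{Feehan}.

\begin{theorem}\label{thm:LS}
Let $U$ be real analytic near a critical point $q_*$ in a Hilbert space, and let its Hessian at $q_*$ be a Fredholm operator. Then there are $C>0$ and $\vartheta\in[\frac12,1)$ such that, for all $q$ near $q_*$,
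\begin{equation}\label{eq:LS}
|U(q)-U(q_*)|^\vartheta\le C|dU(q)|.
\end{equation}
\end{theorem}

Such a critical point is \emph{nondegenerate} if the Hessian has trivial kernel. The Hessian is then invertible, $|dU(q)|$ is comparable to the distance from $q$ to $q_*$, and \eqref{eq:LS} holds with $\vartheta=\frac12$.

\section{Main result}\label{sec:main}

\subsection{Port-Hamiltonian formulation of a mechanism with viscously damped beams}

The mechanism contains finitely many beams, each parametrized by $\xi\in[0,L]$. We omit the beam index. In quantities that refer to the whole mechanism, integrals and squared norms are summed over the beams.

The pose of a cross-section is $g(\xi,t)\in SE(3)$. Its velocity $v$ and its strain $\varepsilon$, both in $\mathbb{R}^6$, are given by
\begin{equation}\label{eq:kin}
\partial_tg=g\hat v,\qquad \partial_\xi g=g\hat\sigma,\qquad \sigma=\sigma_0+\varepsilon,
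\end{equation}
where $\sigma_0\in L_\infty$ describes the unstressed shape. The momentum is $p=Mv$ and the stress is $f=K\varepsilon$. The matrices $M(\xi)$ and $K(\xi)$ are symmetric, positive definite and Lipschitz on $[0,L]$. The equations of motion are
\begin{equation}\label{eq:beam}
\begin{aligned}
\partial_tp&=\partial_\xi f-\ad_\sigma^Tf+\ad_v^Tp-Dv+b,\\
\partial_t\varepsilon&=\partial_\xi v+\ad_\sigma v.
\end{aligned}
\end{equation}
The viscous damping $D(\xi)$ is symmetric, positive semidefinite, bounded and measurable. The load $b$ derives from a potential density $w(\xi,g)$, that is, $b^Ta=-\frac{d}{ds}w(\xi,ge^{s\hat a})|_{s=0}$ for all $a\in\mathbb{R}^6$. We take $w$ polynomial in the entries of $g$, with coefficients in $L_\infty$. This includes gravity.

The rigid part has configuration $\theta$ in a connected finite-dimensional analytic manifold $\Theta$, and velocity $u=\dot\theta$. Its kinetic energy $\frac12|u|^2$ defines a smooth Riemannian metric, with covariant derivative $\nabla_t$. An analytic potential $W(\theta)$ accounts for weights, springs and proportional controllers. A smooth symmetric tensor $D_0(\theta)\ge0$ accounts for viscous friction and derivative controllers.

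We denote a beam end by $x$, and set $\nu_x=-1$ at $\xi=0$ and $\nu_x=1$ at $\xi=L$. Every end $\xi=0$ is \emph{attached}, while an end $\xi=L$ is either attached or \emph{free}. At an attached end $g(x)=\psi_x(\theta)$, where $\psi_x:\Theta\to SE(3)$ is analytic. A constant $\psi_x$ is a clamp. Define $J_x(\theta)$ by $d\psi_x\,u=\psi_x\widehat{J_xu}$. The interconnection is
\begin{equation}\label{eq:rigid}
\begin{aligned}
&\nabla_tu=-\grad W-D_0u-\sum_{x\text{ attached}}\nu_xJ_x^*f(x),\\
&v(x)=J_xu\ \text{ at attached ends},\qquad f(x)=-S_xv(x)\ \text{ at free ends},
\end{aligned}
\end{equation}
with constant tip dampers $S_x=S_x^T\ge0$. If $\Theta$ is a point and there is one straight unloaded beam with a free end, the planar linearization is the damped Timoshenko cantilever considered in \cite{Mattioni2022}.

A pair $q=(\theta,\varepsilon)\in\Theta\times L_2$ determines $g\in H^1$ by integration of $\partial_\xi g=g\hat\sigma$ from the end $\xi=0$. The configuration space $Q$ consists of the pairs for which $g(x)=\psi_x(\theta)$ at all attached ends. The state space $Z$ consists of the triples $X=(q,u,p)$ with $q\in Q$, $u\in T_\theta\Theta$ and $p\in L_2$. The potential energy, the total energy and the dissipated power are
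\begin{gather*}
U=W(\theta)+\int_0^L\Big\{\tfrac12\varepsilon^TK\varepsilon+w(\xi,g)\Big\}d\xi,\qquad
E=U+\tfrac12|u|^2+\tfrac12\int_0^Lp^Tv\,d\xi,\\
\mathcal D=\int_0^Lv^TDv\,d\xi+\langle D_0u,u\rangle+\sum_{x\text{ free}}v(x)^TS_xv(x).
\end{gather*}
We use the following assumptions.
\begin{enumerate}
\item[(A1)] On each sublevel set of $U$ in $Q$, $\theta$ stays in a compact set and $\|\varepsilon\|$ is bounded.
\item[(A2)] $\langle D_0u,u\rangle+\sum_{x\text{ attached}}|J_xu|^2>0$ for all $u\ne0$.
\item[(A3)] Each beam contains a nonempty open interval $\omega$ on which $D\ge\gamma_0I$, with $\gamma_0>0$.
\end{enumerate}
Assumption (A1) is in force throughout. We fix an arbitrary level $E_0$ and put $Z_0=\{X\in Z: E(X)\le E_0\}$. Positive constants $c,C$ may depend on $E_0$. On $Z_0$, the functions $g^{\pm1}$ and $\Phi^{\pm1}$, where $\Phi=\Ad_g$, are bounded in $H^1$ and hence in $L_\infty$.

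In the energy variables $z=(p,\varepsilon)$, equation \eqref{eq:beam} takes the PH form
\begin{equation}\label{eq:PH}
\partial_tz=P_1\partial_\xi(\mathcal Hz)+(P_0-G_0)\mathcal Hz+\mathcal N(z)+(b,0),
\end{equation}
with $\mathcal H=\diag(M^{-1},K)$, $G_0=\diag(D,0)$ and
\[
P_1=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
P_0=\begin{bmatrix}0&-\ad_{\sigma_0}^T\\\ad_{\sigma_0}&0\end{bmatrix},\qquad
\mathcal N(z)=\begin{bmatrix}\ad_v^Tp-\ad_\varepsilon^Tf\\\ad_\varepsilon v\end{bmatrix}.
\]
We first need global solutions. The case of one beam is treated in \cite{CP}. We include a proof for the interconnection \eqref{eq:rigid}, based on an interaction functional of the type used by Bony \cite{Bony}.

Set $A=P_1\mathcal H$, so that $Az=(f,v)$. Let $\mathcal X_T$ be the space of $z\in C([0,T];L_2)$ for which $h=\partial_tz-\partial_\xi(Az)$ belongs to $L_2((0,L)\times(0,T))$, and let
\[
\|z\|_T=\sup_{[0,T]}\|z\|+\int_0^T\|h\|dt.
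\]
The matrices $H_k=\mathcal HA^k$ are symmetric. We put $e_k=z^TH_kz$ and $B_k=2H_kA'-H_{k+1}'\in L_\infty$. Note that $H_{-1}=P_1$, that $e_1=2f^Tv$, and that $B_0$ is skew-symmetric.

\begin{lemma}\label{lem:linear}
The following statements hold on each beam, with constants that are uniform for bounded $T$.
\begin{enumerate}[i)]
\item Each $z\in\mathcal X_T$ has traces at $\xi=0,L$, whose $L_2(0,T)$ norms are at most $C\|z\|_T$. For Lipschitz $m(\xi)$ and $k\in\{-1,0,1\}$, the function $\int_0^Lme_kd\xi$ is absolutely continuous and
\begin{equation}\label{eq:balance}
\frac{d}{dt}\int_0^Lme_kd\xi=[me_{k+1}]_0^L+\int_0^L\big\{-m'e_{k+1}+m(2z^TH_kh+z^TB_kz)\big\}d\xi.
\end{equation}
\item For $z,\tilde z\in\mathcal X_T$, the matrix $(Az)\tilde z^T-z(A\tilde z)^T$ has space-time $L_2$ norm at most $C\|z\|_T\|\tilde z\|_T$.
\item Given $z(0)$, $h$ and boundary velocities $v^b$, all in $L_2$, there is a unique corresponding $z\in\mathcal X_T$ with $v=v^b$ at attached ends and $f=-S_xv$ at a free end. It satisfies
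\[
\|z\|_T\le C\Big(\|z(0)\|+\int_0^T\|h\|dt+\|v^b\|_{L_2(0,T)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The time mollifications of $z$ are smooth in $t$ with values in $H^1$, because $\partial_\xi(Az)=\partial_tz-h$. They converge to $z$ in the norm $\|\cdot\|_T$ on compact subintervals of $(0,T)$. It is therefore enough to prove i) and ii) for such functions, the traces being defined by continuity.

i) Differentiation gives
\begin{equation}\label{eq:local}
\partial_te_k=\partial_\xi e_{k+1}+2z^TH_kh+z^TB_kz,
\end{equation}
and hence \eqref{eq:balance}. The choice $k=-1$, $m=2\xi/L-1$ gives the trace bound.

ii) Let $\tilde e_k$ be the densities of $\tilde z$, and consider
\[
\Pi=\int_0^L\Big\{\tilde e_0\int_0^\xi e_1ds-\tilde e_1\int_0^\xi e_0ds\Big\}d\xi .
\]
By \eqref{eq:local} and integration by parts, $\dot\Pi$ equals $\int_0^L(e_2\tilde e_0-2e_1\tilde e_1+e_0\tilde e_2)d\xi$ plus boundary and source terms. By i), the time integrals of these additional terms are bounded by $C\|z\|_T^2\|\tilde z\|_T^2$, and so is $|\Pi|$. The displayed quartic expression is the squared norm of $Az\otimes\tilde z-z\otimes A\tilde z$ for the inner product $\mathcal H\otimes\mathcal H$. This proves ii).

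iii) Formula \eqref{eq:balance} with $k=0$, $m=1$, together with the trace bound, gives
\[
\sup\|z\|^2\le C\|z(0)\|^2+C\Big(\int_0^T\|h\|dt+\|v^b\|_{L_2(0,T)}\Big)\|z\|_T .
\]
The estimate and uniqueness follow. For $v^b=0$ the operator $P_1\partial_\xi\mathcal H$ is dissipative and has twelve independent boundary conditions, so it generates a contraction semigroup \cite[Theorem 7.2.4]{Jacob}. Existence follows for smooth $v^b$ by subtracting a lifting of the boundary data, and for general $v^b$ by density.
\end{proof}

By a \emph{solution} we mean a solution of \eqref{eq:beam}--\eqref{eq:rigid} with $z\in\mathcal X_T$ and $\theta\in H^2(0,T;\Theta)$ for all $T$.

\begin{proposition}\label{prop:wp}
Every initial state in $Z$ gives rise to a unique global solution. It is continuous with values in $Z$, it satisfies \eqref{eq:kin}, and
\begin{equation}\label{eq:energy}
\dot E=-\mathcal D.
\end{equation}
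For initial states in $Z_0$ and fixed $T$, the $L_2$ norms of $h$ and of the traces are uniformly bounded.
\end{proposition}

\begin{proof}
Two blocks of the matrix $(Az)z^T-z(Az)^T$ are $vp^T-\varepsilon f^T$ and $v\varepsilon^T-\varepsilon v^T$. The first component of $\mathcal N(z)$ is a linear function of the first block. Since $2\ad_\varepsilon v=\ad_\varepsilon v-\ad_v\varepsilon$, the second component is a linear function of the second block. By Lemma \ref{lem:linear} ii),
\begin{equation}\label{eq:null}
\|\mathcal N(z)-\mathcal N(\tilde z)\|_{L_2((0,L)\times(0,T))}\le C(\|z\|_T+\|\tilde z\|_T)\|z-\tilde z\|_T .
\end{equation}

Let $X(0)\in Z_0$. Take $(h,v^b)$ in the ball of radius $\varrho$ of $L_2\times C([0,T])$, where $T\le1$ and $\varrho\sqrt T\le1$. Lemma \ref{lem:linear} gives $z$, with $\|z\|_T$ and the traces bounded independently of $\varrho$. With these traces as inputs, the first equation of \eqref{eq:rigid} has for small $T$ a solution that stays in a fixed chart and has bounded velocity. We compute $g$ from $(\theta,\varepsilon)$. The last three terms of \eqref{eq:PH} then define a new $h$, and $J_xu$ defines a new $v^b$. By \eqref{eq:null}, this map has values bounded independently of $\varrho$, and its Lipschitz constant is at most $C\sqrt T$. It is thus a contraction of the ball for $\varrho$ large and $T$ small, both depending only on $E_0$. Any solution belongs to such a ball on a short time interval, which gives uniqueness.

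To prove $\partial_tg=g\hat v$, denote time mollification by a superscript $\tau$. Let $g_\tau$ solve $\partial_\xi g_\tau=g_\tau\widehat{\sigma^\tau}$ with $g_\tau=g$ at $\xi=0$, and write $\partial_tg_\tau=g_\tau\hat a_\tau$. Then $\partial_\xi a_\tau+\ad_{\sigma^\tau}a_\tau=\partial_t\sigma^\tau$, so that
\[
(\partial_\xi+\ad_{\sigma^\tau})(a_\tau-v^\tau)=(\ad_\sigma v)^\tau-\ad_{\sigma^\tau}v^\tau .
\]
Locally uniformly in $t$, the right-hand side tends to zero in $L_1(0,L)$, and $a_\tau-v^\tau$ tends to zero at $\xi=0$. By Gronwall's lemma, $a_\tau-v^\tau\to0$ uniformly in $\xi$. Hence $\partial_tg=g\hat v$, both in $L_2$ and at $\xi=L$. At an attached end, $g(x)$ and $\psi_x(\theta)$ therefore solve the same linear equation in time, and $q(t)$ stays in $Q$.

Finally, $P_0$ is skew-symmetric and $(\mathcal Hz)^T\mathcal N(z)=0$. Thus \eqref{eq:balance} with $k=0$, $m=1$, combined with \eqref{eq:kin} and \eqref{eq:rigid}, gives \eqref{eq:energy}. The solution remains in $Z_0$, and the local construction can be repeated with the same $T$ and $\varrho$.
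\end{proof}

\subsection{Quasi-static stress and equilibria}

From now on we assume (A1)--(A3), unless stated otherwise. On each beam we fix $\chi\in C^1_c(\omega)$ with $\chi\ge0$ and $\int\chi\,d\xi=1$, and points $\xi_1<\xi_2$ such that $\chi>0$ on $[\xi_1,\xi_2]$. For a configuration $q$ we define the quasi-static stress $\bar f$ by
\begin{equation}\label{eq:qs}
\bar f=\Phi^TN,\qquad
N(\xi)=\int_0^L\chi(s)\Big\{(\Phi^{-T}f)(s)-\int_s^\xi\Phi^{-T}b\,ds'\Big\}ds .
\end{equation}
The residual stress of the beam and the residual force on the rigid part are
\[
r=f-\bar f,\qquad r_0=\grad W+\sum_{x\text{ attached}}\nu_xJ_x^*\bar f(x).
\]
They depend continuously on $q$. On $Z_0$ we have
\begin{equation}\label{eq:static}
\partial_\xi\bar f-\ad_\sigma^T\bar f+b=0,\qquad
\int_0^L\chi\Phi^{-T}r\,d\xi=0,\qquad \|\bar f\|_{H^1}\le C.
\end{equation}
The second identity holds because $\int_s^\xi\Phi^{-T}b\,ds'$ is antisymmetric in $(s,\xi)$.

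A variation $(\delta\theta,\delta\varepsilon)$ changes $g$ by $g\hat Y$, where
\begin{equation}\label{eq:var}
\partial_\xi Y+\ad_\sigma Y=\delta\varepsilon,\quad\text{that is,}\quad\partial_\xi(\Phi Y)=\Phi\,\delta\varepsilon,
\end{equation}
and $Y=J_x\delta\theta$ at $\xi=0$. In particular $\|Y\|_{L_\infty}\le C(|\delta\theta|+\|\delta\varepsilon\|)$. The Peano--Baker series shows that $g\in C([0,L])$ depends analytically on $(\theta,\varepsilon)\in\Theta\times L_1$. By \eqref{eq:var}, the map $\delta\varepsilon\mapsto Y(L)$ is onto. Hence $Q$ is a closed analytic submanifold of $\Theta\times L_2$, and a variation is tangent to it exactly when $Y(x)=J_x\delta\theta$ at all attached ends. Let $|dU(q)|$ be the norm of the differential of $U$ on this tangent space, and put
\[
\Lambda(X)^2=|u|^2+\|v\|^2+|dU(q)|^2 .
\]

\begin{lemma}\label{lem:residual}
On $Z_0$,
\begin{equation}\label{eq:equiv}
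c|dU|^2\le\|r\|^2+|r_0|^2+\sum_{x\text{ free}}|\bar f(x)|^2\le C|dU|^2 .
\end{equation}
The equilibria are exactly the states with $\Lambda=0$.
\end{lemma}

\begin{proof}
We have $dU(\delta\theta,\delta\varepsilon)=\langle\grad W,\delta\theta\rangle+\int_0^L(f^T\delta\varepsilon-b^TY)d\xi$. Inserting $f=r+\bar f$ and integrating by parts with \eqref{eq:static} and \eqref{eq:var} gives
\[
dU(\delta\theta,\delta\varepsilon)=\langle r_0,\delta\theta\rangle+\int_0^Lr^T\delta\varepsilon\,d\xi+\sum_{x\text{ free}}\bar f(x)^TY(x).
\]
This proves the first inequality. For the second one, take $\delta\theta=0$ and, on each beam, $\delta\varepsilon=r-\chi\Phi^{-1}\int_0^L\Phi r\,ds$. Then $Y$ vanishes at all ends, and the right-hand side equals $\|r\|^2$ by \eqref{eq:static}. Thus $\|r\|\le C|dU|$. The other terms are bounded by taking $\delta\theta=r_0$ and $Y$ affine in $\xi$, equal to $J_xr_0$ at attached ends and to $\bar f(x)$ at free ends.

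By \eqref{eq:qs}, $f$ solves the first equation of \eqref{eq:static} if and only if $r=0$. A state at rest is therefore a solution if and only if the middle term of \eqref{eq:equiv} vanishes.
\end{proof}

For an equilibrium $X_*=(q_*,0,0)$ we write $U_*=U(q_*)$. We use the energy distance $d$ and a weaker distance $d_0$ between configurations,
\[
d(X,X_*)^2=d_\Theta(\theta,\theta_*)^2+\|\varepsilon-\varepsilon_*\|^2+|u|^2+\|p\|^2,\qquad
d_0(q,\tilde q)=d_\Theta(\theta,\tilde\theta)+\|g-\tilde g\|,
\]
where $d_\Theta$ is the Riemannian distance.

\begin{lemma}\label{lem:statics}
\leavevmode
\begin{enumerate}[i)]
\item Every sequence in $Z_0$ along which $\Lambda\to0$ has a subsequence that converges to an equilibrium.
\item For $X\in Z_0$ and an equilibrium $X_*\in Z_0$,
\begin{equation}\label{eq:weakstrong}
c\,d(X,X_*)^2\le E(X)-U_*+Cd_0(q,q_*)^{1/2}.
\end{equation}
\item At each critical point of $U$ on $Q$ the Hessian is Fredholm, and \eqref{eq:LS} holds nearby.
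\end{enumerate}
\end{lemma}

\begin{proof}
i) We have $\varepsilon=K^{-1}(\bar f+r)$, where $\bar f$ is bounded in $H^1$ and $r\to0$ by \eqref{eq:equiv}. Together with (A1), this gives a convergent subsequence. Its limit is an equilibrium by Lemma \ref{lem:residual}.

ii) Expand the elastic energy around $\varepsilon_*$. The terms containing $W$ and $w$ vary by at most $Cd_0$, so it suffices to bound $\int_0^Lf_*^T(\sigma-\sigma_*)d\xi$. Here $f_*=\bar f_*$ is bounded in $H^1$ and
\[
\hat\sigma-\hat\sigma_*=g^{-1}\partial_\xi(g-g_*)+(g^{-1}-g_*^{-1})\partial_\xi g_* .
\]
After an integration by parts, the integral is bounded in absolute value by $C\|g-g_*\|_{L_\infty}$. By interpolation with the $H^1$ bound, this is at most $C\|g-g_*\|^{1/2}$.

iii) Let $\mathcal C(q)$ collect the local coordinates of $\psi_x(\theta)^{-1}g(x)$ at the attached ends $\xi=L$, so that $Q$ is locally $\{\mathcal C=0\}$. The Hessian is the restriction to the tangent space of the second derivative of $U+\mu^T\mathcal C$, where $\mu$ is the Lagrange multiplier. Apart from the elastic energy, this function is analytic on an open subset of $\Theta\times L_1$. A bounded bilinear form on $L_1$ has a bounded kernel, and so it is compact on $L_2$. The Hessian is therefore the coercive form $|\delta\theta|^2+\int_0^L\delta\varepsilon^TK\delta\varepsilon\,d\xi$ plus a compact form. Theorem \ref{thm:LS} applies in an analytic chart of $Q$.
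\end{proof}

\subsection{Stability analysis}

We look for a Lyapunov function made of the energy and three crossing terms,
\begin{equation}\label{eq:V}
V=n_0E+n_1F_1+n_2F_2+F_3,
\end{equation}
where
\[
F_1=\int_0^Lp^TY_r\,d\xi,\qquad F_2=2\int_0^Lm\,p^TK^{-1}r\,d\xi,\qquad F_3=\langle u,r_0\rangle .
\]
On each beam, the field $Y_r$ is given by
\[
Y_r=\Phi^{-1}\int_0^\xi\chi\,(\Phi r-a_r)\,ds,\qquad a_r=\int_0^L\chi\Phi r\,ds .
\]
The weight $m$ is continuous, equal to $e^{\lambda\xi}$ on $[0,\xi_1]$, equal to $-e^{\lambda(L-\xi)}$ on $[\xi_2,L]$, and affine on $[\xi_1,\xi_2]$. The functional $V$ is continuous on $Z$ and bounded on $Z_0$.

The energy controls the velocity on $\omega$. The term $F_1$ recovers the residual stress there, $F_2$ carries this information to the whole beam and to its ends, and $F_3$ carries it to the rigid part. This works because the rate of change of $\bar f(\xi)$ involves only the velocity on $\omega$ and between $\omega$ and $\xi$.

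\begin{lemma}\label{lem:rate}
Along every solution in $Z_0$, on each beam,
\begin{gather}
|\partial_tN|\le C\Big(\|v\|_\omega+\Big|\int_{\xi_1}^\xi|v|\,ds\Big|\Big),\qquad
|\partial_t\bar f|\le C(|v|+|\partial_tN|),\label{eq:fdot}\\
|\partial_tY_r|\le C(|v|+\|v\|_\omega).\label{eq:Ydot}
\end{gather}
Moreover $Y_r\in C([0,T];H^1_0)$, and $Y_r$ vanishes outside $\omega$.
\end{lemma}

\begin{proof}
Let $\Psi$ be $\Phi^{-T}K$ or $\Phi K$. It is continuous in time and bounded with values in $H^1$, and $|\partial_t\Psi|\le C|v|$. Lemma \ref{lem:product} and the second equation of \eqref{eq:beam} give, in the sense of distributions,
\[
\partial_t(\chi\Psi\varepsilon)=\partial_\xi(\chi\Psi v)-\partial_\xi(\chi\Psi)v+\chi\Psi\ad_\sigma v+\chi(\partial_t\Psi)\varepsilon .
\]
The last three terms have $L_1$ norm at most $C\|v\|_\omega$. Hence
\begin{equation}\label{eq:mean}
\Big|\partial_t\int_0^\xi\chi\Psi\varepsilon\,ds-\chi\Psi v\Big|\le C\|v\|_\omega .
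\end{equation}
Taking $\Psi=\Phi^{-T}K$ and $\xi$ beyond the support of $\chi$ bounds the derivative of the first term of $N$. For the second term we use $|\partial_t(\Phi^{-T}b)|\le C|v|$. This proves \eqref{eq:fdot}.

Next, $\Phi r=\Phi K\varepsilon-\Phi\bar f$, and \eqref{eq:fdot} shows that $\partial_t(\Phi\bar f)$ has $L_1(\omega)$ norm at most $C\|v\|_\omega$. Thus \eqref{eq:mean} with $\Psi=\Phi K$ gives \eqref{eq:Ydot}. The last assertion holds because $\chi(\Phi r-a_r)$ is continuous in time with values in $L_2$, is supported in $\omega$ and has zero integral.
\end{proof}

\begin{theorem}\label{thm:lyap}
Assume (A1)--(A3). For every $E_0$ there are positive constants $\lambda,n_0,n_1,n_2,\beta,\eta$ such that
\begin{equation}\label{eq:close}
|V-n_0E|\le\eta\Lambda^2\qquad\text{on }Z_0,
\end{equation}
and such that $V$ is absolutely continuous along every solution in $Z_0$, with
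\begin{equation}\label{eq:strict}
\dot V\le-\max\{\beta\Lambda^2,\mathcal D\}.
\end{equation}
Both inequalities remain valid, with the same $\beta$ and $\eta$, if $n_0$ is increased.
\end{theorem}

\begin{proof}
We estimate the three crossing terms in turn. The first two computations are made on one beam and then summed. We use $\|v\|_\omega^2\le\mathcal D/\gamma_0$ and write $\mathcal I=\int_0^L\chi|r|^2d\xi$.

\emph{The term $F_1$.} By \eqref{eq:static}, the load drops out of the momentum equation:
\begin{equation}\label{eq:pres}
\partial_tp=\partial_\xi r-\ad_\sigma^Tr+\ad_v^Tp-Dv .
\end{equation}
We have $\partial_\xi Y_r+\ad_\sigma Y_r=\chi r-\chi\Phi^{-1}a_r$, and the last term is orthogonal to $r$ in $L_2$ by \eqref{eq:static}. Lemma \ref{lem:product} therefore gives
\[
\dot F_1=-\mathcal I+\int_\omega\big\{(\ad_v^Tp-Dv)^TY_r+p^T\partial_tY_r\big\}d\xi .
\]
Since $|Y_r|\le C\sqrt{\mathcal I}\le C$, estimate \eqref{eq:Ydot} bounds the integral by $C\|v\|_\omega^2+C\|v\|_\omega\sqrt{\mathcal I}$. Thus
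\begin{equation}\label{eq:F1}
\dot F_1\le-\tfrac12\mathcal I+c_1\mathcal D .
\end{equation}

\emph{The term $F_2$.} Put $\tilde\varepsilon=K^{-1}r$ and $\tilde z=(p,\tilde\varepsilon)$. Both $\partial_\xi\bar f$ and $\partial_t\bar f$ are in $L_2$, so $\tilde z\in\mathcal X_T$. By \eqref{eq:beam} and \eqref{eq:pres}, its source term is
\[
\tilde h=\big(\ad_v^Tp-\ad_\sigma^Tr-Dv,\ \ \ad_\sigma v-K^{-1}\partial_t\bar f\big).
\]
Write $\sigma=\bar\sigma+\tilde\varepsilon$, where $\bar\sigma=\sigma_0+K^{-1}\bar f$ is bounded in $L_\infty$. Since $\ad_v\tilde\varepsilon+\ad_{\tilde\varepsilon}v=0$ and $\ad_{\tilde\varepsilon}\tilde\varepsilon=0$, all cubic terms cancel in
\[
\tilde z^TP_1\tilde h=p^T\ad_{\bar\sigma}v-r^T\ad_{\bar\sigma}\tilde\varepsilon-\tilde\varepsilon^TDv-p^TK^{-1}\partial_t\bar f .
\]
Let $\tilde e=\tilde z^T\mathcal H\tilde z$, which is comparable to $|v|^2+|r|^2$. We apply \eqref{eq:balance} to $\tilde z$ with $k=-1$, and use \eqref{eq:fdot}, $m(0)=1$ and $m(L)=-1$. This gives
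\[
\dot F_2\le-\tilde e(0)-\tilde e(L)-\int_0^Lm'\tilde e\,d\xi
+c_0\int_0^L|m|\Big\{\tilde e+\|v\|_\omega^2+\Big|\int_{\xi_1}^\xi\tilde e\,ds\Big|\Big\}d\xi,
\]
where $c_0$ does not depend on $\lambda$. On $\Omega=[0,\xi_1]\cup[\xi_2,L]$ we have $m'=\lambda|m|$ and $|m|\ge1$. By Fubini's theorem,
\begin{align*}
\int_0^L|m|\Big|\int_{\xi_1}^\xi\tilde e\,ds\Big|d\xi
&=\int_0^{\xi_1}\tilde e(s)\int_0^s|m|\,d\xi\,ds+\int_{\xi_1}^L\tilde e(s)\int_s^L|m|\,d\xi\,ds\\
&\le\frac1\lambda\int_\Omega|m|\tilde e\,ds+\|m\|_{L_1}\int_{\xi_1}^{\xi_2}\tilde e\,ds .
\end{align*}
We choose $\lambda=1+2c_0$, so that $\lambda-c_0-c_0/\lambda\ge1$. The remaining integrals over $[\xi_1,\xi_2]$ are at most $C(\mathcal I+\|v\|_\omega^2)$. Consequently
\begin{equation}\label{eq:F2}
\dot F_2\le-\mathcal E+c_2(\mathcal I+\mathcal D),\qquad
\mathcal E=\int_0^L\tilde e\,d\xi+\sum_{\text{all ends }x}\tilde e(x).
\end{equation}

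\emph{The term $F_3$.} Assumption (A2) holds uniformly on the compact range of $\theta$, and $J_xu=v(x)$ at attached ends. At a free end, $\bar f(x)=-S_xv(x)-r(x)$. Hence
\begin{equation}\label{eq:ends}
|u|^2+\sum_{x\text{ free}}|\bar f(x)|^2\le C(\mathcal E+\mathcal D).
\end{equation}
The rigid equation can be written as
\[
\nabla_tu=-r_0-D_0u-\sum_{x\text{ attached}}\nu_xJ_x^*r(x).
\]
At an attached end $\bar f(x)=\Ad_{\psi_x(\theta)}^TN(x)$, so \eqref{eq:fdot} gives $|\nabla_tr_0|\le C(|u|+\|v\|)$. Together with \eqref{eq:ends}, this yields
\begin{equation}\label{eq:F3}
\dot F_3\le-\tfrac12|r_0|^2+c_3(\mathcal E+\mathcal D).
\end{equation}

The weights are now selected in the following order.
\begin{enumerate}
\item Take $n_2=1+c_3$, to absorb the term $\mathcal E$ in \eqref{eq:F3}.
\item Take $n_1=2c_2n_2$, to absorb the term $\mathcal I$ in \eqref{eq:F2}.
\item Take any $n_0\ge1+c_1n_1+c_2n_2+c_3$.
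\end{enumerate}
Adding \eqref{eq:energy}, \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} with these weights, we obtain
\[
\dot V\le-\mathcal D-\mathcal E-\tfrac12|r_0|^2 .
\]
By \eqref{eq:equiv} and \eqref{eq:ends}, this implies \eqref{eq:strict}. Finally, $|F_1|+|F_2|+|F_3|\le C(\|v\|\|r\|+|u||r_0|)$, and \eqref{eq:close} follows from \eqref{eq:equiv}.
\end{proof}

We can now state the main result. It reduces the long-time behaviour of the mechanism to the study of its potential energy.

\begin{theorem}\label{thm:main}
Consider the mechanism \eqref{eq:kin}--\eqref{eq:rigid} under assumptions (A1)--(A3).
\begin{enumerate}[i)]
\item Every solution converges to a single equilibrium $X_*$, and $d(X(t),X_*)\le C(1+t)^{-\gamma}$ for some $C,\gamma>0$ that depend on the solution. If $q_*$ is nondegenerate, the convergence is exponential.
\item An equilibrium is stable if and only if $q_*$ is a local minimum of $U$ on $Q$. It is asymptotically stable if and only if $q_*$ is a strict local minimum. It is exponentially stable if and only if $q_*$ is a nondegenerate local minimum.
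\item Suppose that $q_*$ is the only critical point in $\{U\le E_0\}$ and that it is nondegenerate. Then $E-U_*$ is comparable to $d(\cdot,X_*)^2$ on $Z_0$, and there are $\mu_1,\mu_2>0$ such that
\begin{equation}\label{eq:mu}
\mu_1(E-U_*)\le\Lambda^2\le\mu_2(E-U_*)\qquad\text{on }Z_0 .
\end{equation}
With the constants of Theorem \ref{thm:lyap} and $n_0\ge2\eta\mu_2$, every solution in $Z_0$ satisfies
\begin{equation}\label{eq:decay}
E(t)-U_*\le3e^{-\kappa t}\big(E(0)-U_*\big),\qquad \kappa=\frac{2\beta\mu_1}{3n_0}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an estimate near an equilibrium $X_*\in Z_0$. Put $\Delta=V-n_0U_*$ and
\[
\mathcal O=\{X\in Z_0:\ E(X)\le U_*+\varrho,\ \ d_0(q,q_*)\le\varrho\}.
\]
By \eqref{eq:weakstrong}, $\mathcal O$ lies in any prescribed neighbourhood of $X_*$ when $\varrho$ is small. We choose $\varrho$ so that \eqref{eq:LS} holds on $\mathcal O$. By \eqref{eq:close}, $|\Delta|\le C\Lambda^2+n_0|U-U_*|$. Since $\Lambda$ is bounded and $2\vartheta\ge1$, it follows that $|\Delta|^\vartheta\le C\Lambda$ on $\mathcal O$. While a solution is in $\mathcal O$ and $\Delta>0$, inequality \eqref{eq:strict} gives
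\begin{equation}\label{eq:ode}
\dot\Delta\le-c\Delta^{2\vartheta},\qquad \frac{d}{dt}\Delta^{1-\vartheta}\le-c\Lambda .
\end{equation}
Moreover $|\dot\theta|+\|\partial_tg\|\le C\Lambda$. Therefore, if $X\in\mathcal O$ and $\Delta\ge0$ on $[t_1,t_2]$, then
\begin{equation}\label{eq:length}
d_0(q(t_1),q(t_2))\le C\Delta(t_1)^{1-\vartheta}.
\end{equation}
This remains true if $\Delta$ reaches zero, because \eqref{eq:strict} then forces $\Lambda=0$ on the rest of the interval.

i) Take $E_0=E(0)$. Since $V$ is bounded, $\int_0^\infty\Lambda^2dt<\infty$. By Lemma \ref{lem:statics} i), there are times $t_j\to\infty$ and an equilibrium $X_*$ with $X(t_j)\to X_*$. By monotonicity, $E(t)\downarrow U_*$ and $\Delta(t)\downarrow0$. For large $j$ we have $E(t_j)\le U_*+\varrho$ and
\[
d_0(q(t_j),q_*)+C\Delta(t_j)^{1-\vartheta}<\varrho .
\]
By \eqref{eq:length} and continuity, the solution never leaves $\mathcal O$ after $t_j$. Letting $t_2\to\infty$ along the sequence in \eqref{eq:length} gives $d_0(q(t),q_*)\le C\Delta(t)^{1-\vartheta}$ for large $t$. Also $E(t)-U_*=\int_t^\infty\mathcal D\,ds\le\Delta(t)$ by \eqref{eq:strict}. Hence, by \eqref{eq:weakstrong},
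\[
d(X(t),X_*)^2\le C\big(\Delta(t)+\Delta(t)^{(1-\vartheta)/2}\big).
\]
By \eqref{eq:ode}, $\Delta$ decays at least like $t^{-1/(2\vartheta-1)}$ if $\vartheta>\frac12$, and exponentially if $\vartheta=\frac12$. The latter case includes all nondegenerate critical points.

ii) Take $E_0=U_*+1$. By \eqref{eq:LS}, all critical points in a fixed neighbourhood of $q_*$ have potential energy $U_*$.

Suppose that $q_*$ is not a local minimum. Then there are states at rest, arbitrarily close to $X_*$, with energy below $U_*$. By i) they converge to equilibria outside that neighbourhood, so $X_*$ is unstable.

Suppose that $q_*$ is a local minimum. In a chart, for a fixed small $s>0$ and all $q$ near $q_*$,
\[
U_*\le U(q-s\nabla U(q))\le U(q)-\tfrac s2|\nabla U(q)|^2 .
\]
Thus $\Lambda^2\le C(E-U_*)$ on $\mathcal O$ if $\varrho$ is small. After increasing $n_0$, we have $\Delta\ge0$ on $\mathcal O$ by \eqref{eq:close}. For $X(0)$ close to $X_*$, estimate \eqref{eq:length} keeps the solution in $\mathcal O$, with
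\[
d_0(q(t),q_*)\le d_0(q(0),q_*)+C\Delta(0)^{1-\vartheta}.
\]
Stability follows from \eqref{eq:weakstrong} and \eqref{eq:energy}.

If the minimum is strict, it is an isolated critical point, so stability and i) give asymptotic stability. If it is not strict, other local minima accumulate at $q_*$. They are equilibria, so $X_*$ is not asymptotically stable.

If the minimum is nondegenerate, then $E-U_*$, $\Lambda^2$ and $d(\cdot,X_*)^2$ are comparable near $X_*$. For large $n_0$, so is $\Delta$. By stability and \eqref{eq:strict}, nearby solutions satisfy $\dot\Delta\le-c\Delta$, which gives exponential stability.

Conversely, let $X_*$ be exponentially stable, so that $q_*$ is a local minimum. Suppose that the Hessian has a nonzero kernel vector, and let $q_s$ be a smooth curve in $Q$ that starts at $q_*$ with this tangent. Then $U(q_s)-U_*=O(s^3)$. On the other hand $d_0(q_s,q_*)\ge cs$ for small $s>0$, because $(\delta\theta,Y)\ne0$ by \eqref{eq:var}. The solution that starts at rest at $q_s$ stays in the region where $U\ge U_*$, so its kinetic energy is at most $Cs^3$. Since $d_0\le Cd$, for each $T$ we get
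\[
cs\le d_0(q_s,q(T))+d_0(q(T),q_*)\le CTs^{3/2}+Ce^{-\kappa T}s .
\]
Dividing by $s$ and letting first $s\to0$ and then $T\to\infty$ gives a contradiction.

iii) By i), every solution in $Z_0$ converges to $X_*$, so $q_*$ is a global minimum. The quantities $E-U_*$, $\Lambda^2$ and $d(\cdot,X_*)^2$ are comparable near $X_*$ and bounded on $Z_0$. It remains to bound the first two from below away from $X_*$. For $\Lambda$, this is Lemma \ref{lem:statics} i). For the energy, suppose that $E(X_j)\to U_*$. Along a subsequence, $\theta_j$ converges, $\varepsilon_j$ converges weakly and $g_j$ converges uniformly. The limit belongs to $Q$ and minimizes $U$ by lower semicontinuity, so it is $q_*$. Then $X_j\to X_*$ by \eqref{eq:weakstrong}. This proves the comparability and \eqref{eq:mu}.

For $n_0\ge2\eta\mu_2$, inequalities \eqref{eq:close} and \eqref{eq:mu} give
\[
\tfrac12n_0(E-U_*)\le\Delta\le\tfrac32n_0(E-U_*).
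\]
Hence $\dot\Delta\le-\beta\mu_1(E-U_*)\le-\kappa\Delta$, and \eqref{eq:decay} follows.
\end{proof}

The damped intervals can be arbitrarily short. The next proposition shows that no beam can be left without a damper, whatever the gains in $W$ and $D_0$.

\begin{proposition}\label{prop:necessity}
Assume only (A1). Suppose that one beam has $D=0$, and also $S_x=0$ if it has a free end. Then no equilibrium attracts any of its neighbourhoods uniformly. In particular, no equilibrium is exponentially stable.
\end{proposition}

\begin{proof}
Fix an equilibrium $X_*$ and $a,T>0$. Let $X_j$ be the solution with initial state $(q_*,0,p_j)$, where $p_j$ is supported on the undamped beam, has kinetic energy $a$, and tends weakly to zero. By Proposition \ref{prop:wp}, we may pass to a subsequence such that, on $[0,T]$, $\theta_j$ converges in $C^1$, $g_j$ converges uniformly and $h_j$ converges weakly in $L_2$.

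By the linear estimates of Lemma \ref{lem:linear}, $z_j$ and its traces converge weakly to the solution $z\in\mathcal X_T$ of the limiting linear problem and to its traces. Recall that $\mathcal N(z)$ is a linear function of $(Az)z^T-z(Az)^T$. Lemma \ref{lem:divcurl} thus gives $\mathcal N(z_j)\to\mathcal N(z)$ in the sense of distributions. The limit is therefore a solution with initial state $X_*$, and by uniqueness it is $X_*$. In particular $u_j\to0$ uniformly on $[0,T]$.

Let $E_b$ be the sum of the kinetic, elastic and load energies of the undamped beam. Its derivative is the sum of $\nu_xf(x)^TJ_xu$ over the attached ends of that beam. The traces are bounded in $L_2(0,T)$, so
\[
E_b(X_j(T))\to E_b(X_*)+a .
\]
This holds for arbitrarily small $a$ and for every $T$. Since $E_b$ is continuous on $Z$, uniform attraction is impossible.
\end{proof}

\begin{remark}
Assume (A1) and (A2), no tip dampers, and $D=\gamma(\xi)I$ with $\gamma\ge0$ continuous on each beam. Theorem \ref{thm:main} and Proposition \ref{prop:necessity} then give an exact criterion: an equilibrium is exponentially stable if and only if it is a nondegenerate local minimum of $U$ and $\gamma$ does not vanish identically on any beam.
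\end{remark}

\begin{remark}
The constants of Theorem \ref{thm:lyap} come from direct estimates in terms of the physical parameters, $\chi$ and the bounds in (A1) and (A2). No relation between the wave speeds is required. The rate $\kappa$ in \eqref{eq:decay} depends on $E_0$, and we do not claim that \eqref{eq:decay} holds with one rate for all energies.
\end{remark}

\begin{example}
Consider a spatial serial arm with $n$ flexible links, each of length $L$ and satisfying (A3). Link $i$ starts at a rigid hub with joint angle $\alpha_i\in\mathbb{R}$, and ends at a rigid body with pose $\Gamma_i$ that carries the next joint. Thus $\Theta=(\mathbb{R}\times SE(3))^n$, and the ends of link $i$ are attached at $\Gamma_{i-1}e^{\alpha_i\hat s_i}$ and $\Gamma_i$. Here $\Gamma_0=I$, and $s_i$ is a unit rotation axis with zero translational part. All hubs and bodies have positive definite inertia. Assumption (A2) holds even if $D_0=0$, and $(\alpha,\varepsilon)$ is a global chart of $Q$.

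Suppose that the unstressed links are parametrized by arc length, that the mass centres of the cross-sections lie on the centre lines, and that those of the rigid parts lie at the link ends. Split $\varepsilon=(\varepsilon_1,\varepsilon_2)$ and $\sigma=(\sigma_1,\sigma_2)$ into rotational and translational parts. Let $K=\diag(K_1,K_2)$, with $K_1\ge k_bI$ for bending and torsion and $K_2\ge k_sI$ for shear and extension. The gravitational energy is
\[
U_g=\int_0^LP(\xi)\,\mathbf e^TR\,\sigma_2\,d\xi,
\]
where $\mathbf e$ is the upward unit vector and $P(\xi)$ is the weight carried beyond the cross-section. It is bounded by the total weight $\bar P$.

Given target angles $\alpha_*$, let $\varepsilon_*$ minimize $\frac12\int_0^L\varepsilon^TK\varepsilon\,d\xi+U_g(\alpha_*,\varepsilon)$. A minimizer exists because $U_g$ is weakly sequentially continuous and grows at most linearly. We apply the joint torques of \cite{DeLuca},
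\[
\tau=\partial_\alpha U_g(\alpha_*,\varepsilon_*)-k_P(\alpha-\alpha_*)-k_D\dot\alpha,\qquad k_P>0,\quad k_D\ge0 .
\]
The closed loop has the form \eqref{eq:rigid}, it satisfies (A1), and $q_*=(\alpha_*,\varepsilon_*)$ is a critical point of its potential energy. By Theorem \ref{thm:main} i), every motion converges to an equilibrium, for any weight and even for $k_D=0$.

Let $\ell=nL$. We claim that $q_*$ is the only critical point, and is nondegenerate, if
\begin{equation}\label{eq:stiff}
\bar P\ell\Big(\frac{n}{k_P}+\frac{\ell}{k_b}\Big)\Big(1+\frac{2\bar P}{k_s}\Big)<1 .
\end{equation}
At any critical point $K_2\varepsilon_2=-PR^T\mathbf e$, so all critical points lie in the convex set $\{|\varepsilon_2|\le\bar P/k_s\}$. For a variation $(\delta\alpha,\delta\varepsilon)$, put
\[
a_1^2=k_P|\delta\alpha|^2+k_b\|\delta\varepsilon_1\|^2,\qquad
a_2^2=k_s\|\delta\varepsilon_2\|^2,\qquad
c_*=\frac n{k_P}+\frac\ell{k_b}.
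\]
Then $\sum_i|\delta\alpha_i|+\|\delta\varepsilon_1\|_{L_1}\le\sqrt{c_*}\,a_1$. Since $R$ is an ordered product of rotations, its first and second variations have norm at most $\sqrt{c_*}\,a_1$ and $c_*a_1^2$. On the convex set above we obtain
\[
d^2U\ge\Big(1-\bar P\ell c_*\Big(1+\frac{\bar P}{k_s}\Big)\Big)a_1^2-2\bar P\sqrt{\frac{c_*\ell}{k_s}}\,a_1a_2+a_2^2 .
\]
This form is positive definite under \eqref{eq:stiff}, which proves the claim.

By Theorem \ref{thm:main} iii), the arm then converges exponentially to the target from every finite-energy state, with the bound \eqref{eq:decay}. For instance, $n=2$, $\ell=2\,$m, $\bar P=20\,$N, $k_b=200\,$N\,m$^2$, $k_s=10^5\,$N and $k_P=200\,$N\,m give a left-hand side of about $0.80$ in \eqref{eq:stiff}.
\end{example}

\section{Conclusions}\label{sec:concl}

Mechanisms made of rigid bodies and geometrically exact beams have been studied in the energy space, for analytic potentials and under assumptions (A1)--(A3). A strict Lyapunov function has been built on each energy sublevel set, from the energy and three crossing terms centred at a quasi-static stress. It shows that one damped interval per beam makes every motion converge to a single equilibrium, and that the potential energy alone decides stability, asymptotic stability and exponential stability. A beam without any damper has been shown to rule out exponential stability. For serial arms under gravity, an explicit condition for global PD regulation has been derived.

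Two questions remain open. The first is whether the rate in \eqref{eq:decay} can be chosen independently of the initial energy when the equilibrium is unique. The second concerns dampers that act in only some of the six directions, which are covered neither by (A3) nor by Proposition \ref{prop:necessity}.

\end{document}
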